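# Enlightened Gradients Buy Exactly Two Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient can need time doubly exponential in the horizon with three actions per state. The Delightful Policy Gradient (DG) weakens the corner traps responsible, and its zero-temperature limit, the enlightened gradient (EG), discards every negative-advantage term. We determine how far this helps in finite-horizon tabular MDPs with exact gradients and uniform initialization. With $K$ actions, the answer depends on whether $\beta_K=\frac12(1+\frac12+\dots+\frac1{K-1})$ is below one. For $K\le4$, EG has average error $\tilde O(T^{\beta_K-1})$ at every fixed horizon, whatever the number of states or the reward gaps. For $K\ge5$, no horizon-independent exponent exists, and the worst-case time to constant accuracy is $\exp(\exp(\Theta(H)))$ at horizon $H$. At every fixed positive temperature, three actions already force doubly exponential time. Gating therefore moves the barrier from three actions to five, and does so only at zero temperature.

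## 1 Introduction

Softmax policy gradient (PG) converges to an optimal policy in tabular MDPs [1, 8], but it can take time doubly exponential in the effective horizon [7]. The cause is a chain of corner traps. Each state abandons its best action while it waits for later states to learn, and then needs much longer to recover that action. Mei and Osband [9] show that gating the update by *delight* [10] accelerates escape from one corner. Does it also stop the delays from compounding?

There is good reason to expect so. Under EG, an action that loses to a single rival for time $T$ keeps probability of order $T^{-1/2}$. Recovery then takes time $T^{1/2}$, which is negligible beside the wait.

This calculation misses the other actions. Whenever some leading actions pull away from the rest, the normalizer grows, and every action that was already rare becomes rarer. Eliminating the leaders one at a time drives a probability down to $T^{-\beta_K}$, where
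$$\beta_2=\tfrac12,\qquad \beta_3=\tfrac34,\qquad \beta_4=\tfrac{11}{12},\qquad \beta_5=\tfrac{25}{24}.$$
With five actions, recovery takes longer than the wait.

We show that this threshold is exact. First, for $K\le4$, EG converges on average at a polynomial rate whose exponent does not depend on the horizon (Theorem 1). Second, for $K\ge5$, it needs doubly exponential time on an MDP with $O(H)$ states (Theorem 2). Third, doubly exponential time suffices for every $K$ (Theorem 3). Finally, the two extra actions are lost at any fixed positive temperature (Theorem 4).

**Relation to prior work.** The escape bound of [9] concerns one sector near one corner of a bandit. The $O(1/t)$ results there are asymptotic and are proved for a different update (Remark 1). We know of no earlier worst-case bound in terms of the horizon for DG or EG. The idea of chaining superlinear delays is due to Li et al. [7], who prove a lower bound of $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ for PG with three actions. Laroche and Tachet des Combes [6] also study how slow unlearning compounds. The EG direction is that of regret-matching policy gradient [11]. Averaging the top $m$ coordinates, and eliminating coordinates one at a time, are ideas from the cup game, where they also produce harmonic numbers [2, 3].

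## 2 Settings and Algorithms

An MDP has $H$ finite layers of states, $K\ge2$ actions per state, a start state $s_1$ and a discount $\gamma\in(0,1]$. Each action leads to a random state of the next layer, and the episode ends after layer $H$. Rewards are non-negative, and the largest rewards of the layers sum to at most one. Thus action values lie in $[0,1]$.

We study Algorithm 2 of [9], started at $\theta=0$ with step size $\alpha\in(0,1]$. At each state let $\pi=\mathrm{softmax}(\theta)$, and let $U(a)=Q^\pi(a)-V^\pi$ be the exact advantage. Every iteration adds $\alpha\dot\theta$ to the logits of every state, where
$$\dot\theta(a)=\pi(a)\big(w(a)U(a)-S\big),\qquad S=\sum_b\pi(b)w(b)U(b).\tag{1}$$
DG at temperature $\eta>0$ uses the gate $w(a)=1/(1+\pi(a)^{U(a)/\eta})$. EG uses $w(a)U(a)=[U(a)]_+$. In both cases the logits sum to zero and $0\le S\le\sum_a\pi(a)[U(a)]_+\le\frac14$.

Iteration $k$ occurs at *time* $t=\alpha k$, and the error is $\mathcal E_t=V^*(s_1)-V_t(s_1)$. Between iterations we hold $\pi,Q,V,U,S$ constant and interpolate $\theta$ linearly, so that (1) is an exact differential equation. One step changes a logit difference by at most $2\alpha\sum_a\pi(a)[U(a)]_+\le\frac12$. Hence:

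> Probabilities under $\pi_t$, and their ratios, are within a factor $2$ of those under $\mathrm{softmax}(\theta_t)$.

We use this fact throughout. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K$. We write $h_m=\sum_{i\le m}1/i$, so $\beta_K=h_{K-1}/2$.

**Remark 1 (Which update).** The monotonicity and rate proofs in [9] use $\pi'\propto\pi e^{\alpha wU}$, a gated natural-gradient step in the sense of [4]. Update (1) is their stated algorithm and the subject of their escape bounds. It is not monotone. If $\pi=(0.89,0.10,0.01)$ and $(\pi(a)U(a))_a=S\cdot(0.7,0.3,-1)$, an EG step changes the bandit reward by $-0.063\,\alpha S^2$ to first order. Our upper bounds must allow for such decreases.

## 3 Illustration in One State

### 3.1 Two Groups

Suppose the first $k$ actions share a logit and a value, and the others share a logit and a value lower by $g\in\mathbb R$. Let $P$ be the mass of the first group and $r=e^{\theta(1)-\theta(K)}$. Under EG,
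$$\frac{d}{dt}\log r=\Big(\frac1k+\frac1{K-k}\Big)P(1-P)\,g\cdot\begin{cases}1-P,&g\ge0,\\ P,&g\le0.\end{cases}\tag{2}$$
In all cases $\dot r\lesssim|g|$. When $r\ge1$, we have $\frac{d}{dt}r^2\asymp g$ for $g\ge0$ and $-\dot r\asymp|g|$ for $g\le0$. So EG enters a corner slowly and leaves it quickly.

### 3.2 Why Five Actions Are Different

Define $\bar\theta_m=\frac1m\sum_{a\le m}\theta(a)$ and $D_m=\bar\theta_m-\theta(m+1)$. Telescoping $\bar\theta_i-\bar\theta_{i+1}=D_i/(i+1)$ gives the following.

**Lemma 1 (Harmonic identity).** For $1\le m<K$,
$$\theta(1)-\theta(m+1)=D_m+\sum_{i<m}\frac{D_i}{i+1}.$$
The coefficients sum to $h_m$.

Let action 5 lose to four tied actions for time $T$. Then let action 4 lose to the first three for a similar time, and continue with actions 3 and 2. By (2), we expect each stage to make one $D_m$ about $\frac12\log T$. Action 5 ends with probability about
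$$T^{-1/2}\cdot T^{-1/8}\cdot T^{-1/6}\cdot T^{-1/4}=T^{-25/24}.$$
The next section shows that an MDP can generate this schedule, and that no MDP can improve the exponent.

## 4 The Threshold

Full proofs are in Appendix A.

### 4.1 At Most Four Actions

The first lemma bounds the regret of a state by its total drift, however its action values move.

**Lemma 2 (Regret from drift).** Run EG at a state and put $M=1+2K\int_0^TS\,dt$. On $[0,T]$, any two logits differ by at most $2\beta_K\log M$, and
$$\int_0^T\sum_a[U(a)]_+\,dt\le 2K^2M^{2\beta_K}.$$

Oscillating action values could make $M$ linear in $T$. The second lemma shows that an MDP of fixed horizon cannot oscillate that much.

**Lemma 3 (Energy bound).** Under EG, every state satisfies $\int_0^TS^2dt\le(C\log T)^H$ for $T\ge2$. For $K=2$ the bound improves to $C\log T$.

**Theorem 1 (Horizon-independent exponent).** For $K\le4$, every MDP and every $T\ge2$, EG satisfies
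$$\frac1T\int_0^T\mathcal E_t\,dt\le(C\log T)^H\,T^{\beta_K-1}.$$
For $K=2$, the left side is at most $CH\sqrt{\log T/T}$.

The rates for two, three and four actions are $T^{-1/2}$, $T^{-1/4}$ and $T^{-1/12}$. In particular, for $\varepsilon\le\frac12$, some iterate has error at most $\varepsilon$ by time $\varepsilon^{-12}(H+\log\frac1\varepsilon)^{O(H)}$.

### 4.2 Five or More Actions

**Theorem 2 (Doubly exponential lower bound).** Fix $K\ge5$ and $1<\lambda<\beta_K$. There is $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, $H\ge3$, $\gamma\in[1-\frac1H,1]$ and $\alpha\in(0,1]$. On some MDP with at most $2K$ states per layer, EG has
$$\mathcal E_t\ge\varepsilon\qquad\text{for all }\ t\le(1/\varepsilon)^{\frac13\lambda^{\lfloor(H-1)/2\rfloor}}.$$

At fixed $\varepsilon$, this is doubly exponential in $H$. Letting $\varepsilon\to0$ excludes every bound $C(H)\,T^{-c}$ with $c>0$ independent of $H$, even for the best iterate.

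**Proof sketch.** A *clock* is a difference of state values that turns positive at a prescribed time. From $K-1$ clocks that fire near time $T$, we build $K-1$ clocks that fire near $T^\lambda$. Of the old clocks, $K-2$ run the elimination schedule, and the last makes the rarest action optimal.

The schedule needs exact ties, and the gate supplies them. EG cannot see a mean-preserving spread among negative-advantage actions. Two states that differ by such a spread have exactly equal values until one of those actions becomes good.

### 4.3 Global Convergence

The next lemma replaces monotonicity. It is also used in the proof of Theorem 2.

**Lemma 4 (Takeover).** Let $d\in(0,1]$, and run EG at one state with possibly varying step sizes at most $1$. Suppose that from time $t_0$ on, the action values have range at most $1$. Suppose also that the values in a fixed nonempty set $N$ then stay within $d^3/256$ of one another and exceed all other values by at least $d$. Then
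$$\pi_t(N)\ge1-d\qquad\text{for all }\ t\ge t_0+\Big(\frac{C}{d\,\pi_{t_0}(N)}\Big)^{3K}.$$

**Theorem 3 (Doubly exponential upper bound).** For each $K$ there is $\Lambda$ such that, on every MDP and for every $\varepsilon\le\frac12$, EG has $\mathcal E_t\le\varepsilon$ for all $t\ge(1/\varepsilon)^{\Lambda^H}$.

Thus, for fixed $K\ge5$ and small fixed $\varepsilon$, the worst-case time is $\exp(\exp(\Theta(H)))$.

## 5 Extension to Finite Temperature

A positive temperature suppresses a harmful action only by a factor of about $\pi(a)^{|U(a)|/\eta}$. When reward gaps are a small fraction of $\eta$, this is too weak to protect even three actions.

**Theorem 4 (Three actions at positive temperature).** There is an absolute constant $H_0$ such that the following holds for all $\eta\in(0,\infty]$, $H\ge H_0$, $\gamma\in[1-\frac1H,1]$ and $\alpha\in(0,1]$. On some MDP with three actions and two states per layer, DG has
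$$\mathcal E_t\ge\frac{\min(1,\eta)}{20000}\qquad\text{for all }\ t\le\exp(1.05^H).$$

The case $\eta=\infty$ is PG without state weights, at half the step size. With three actions, Theorems 1 and 4 separate EG from every fixed temperature by a full exponential.

## 6 Conclusion

Removing negative-advantage terms makes recovery from a single corner cheap. Whether delays compound depends on a harmonic sum, which crosses its critical value between four and five actions. The local escape results of [9] therefore extend to a horizon-independent rate exponent for EG exactly when $K\le4$.

Our upper bounds assume a finite horizon and uniform initialization. We do not know whether the exponents $\frac14$ and $\frac1{12}$ are optimal, or whether three or four actions allow a bound polynomial in $H$.

## A Proofs

### A.1 Proof of Lemma 2 (Regret from drift)

In this proof, label the actions at each time in decreasing order of logit. The sorted logits are continuous and piecewise linear, and they satisfy (1) on each piece. Put $p(a)=\pi(a)[U(a)]_+$ and $R_m=e^{D_m}\ge1$. Since $\sum_{a\le m}p(a)\le S$,
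$$\dot D_m\le\frac Sm\sum_{a>m}\pi(a)+S\pi(m+1)-p(m+1).$$
For $a>m$ we have $\pi(a)\le2e^{\theta(m+1)-\theta(1)}\le2/R_m$. Therefore
$$\dot R_m\le2KS-R_m\,p(m+1).$$
As $R_m(0)=1$, integration gives both $R_m\le M$ and $\int_0^TR_m\,p(m+1)\,dt\le M$.

Lemma 1 now bounds the logit differences. It also gives $1/\pi(m+1)\le2KR_mM^{h_m-1}$, so
$$\int_0^T[U(m+1)]_+\,dt=\int_0^T\frac{p(m+1)}{\pi(m+1)}\,dt\le2KM^{h_m}.$$
For the top action, $[U(1)]_+\le2KS$, which integrates to at most $M$. Sum over the $K$ ranks. ∎

### A.2 Proof of Lemma 3 (Energy bound)

Let $\Gamma_j$ be one plus the largest total variation of $V_t(s)$ on $[0,T]$, over states with $j$ layers to go. Set $\Gamma_0=1$. At such a state, each $Q_t(a)$ has variation at most $\Gamma_{j-1}$. Since $\sum_a\dot\theta(a)=0$ and $\sum_a\pi(a)U(a)=0$,
$$\langle\dot\theta,Q\rangle=\langle\dot\theta,U\rangle=\sum_a\pi(a)[U(a)]_+^2\ge S^2.$$
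Lemma 2 gives $\|\theta\|_\infty\lesssim\log T$. Integration by parts yields
$$\int_0^TS^2dt\lesssim\Gamma_{j-1}\log T.\tag{3}$$

For consecutive iterates, $V'-V=\langle\pi'-\pi,U\rangle+\langle\pi',Q'-Q\rangle$. We have $|\pi'(a)/\pi(a)-1|\le e^{2\alpha S}-1\le3\alpha S$ and $\sum_a\pi(a)|U(a)|=2S$. So the first term has size at most $6\alpha S^2$. Summing and using (3) gives $\Gamma_j\lesssim\Gamma_{j-1}\log T$, and the first claim follows.

For $K=2$, each step moves probability toward the better action at every state. By policy improvement, all values are non-decreasing. Hence $\Gamma_j\le2$ in (3). ∎

### A.3 Proof of Theorem 1 (Horizon-independent exponent)

The performance difference lemma [5] states that $\mathcal E_t=\mathbb E\sum_{j=1}^H\gamma^{j-1}U_t(s_j,a_j)$, where the trajectory follows an optimal policy. Its law does not depend on $t$. Lemma 2 therefore gives
$$\int_0^T\mathcal E_t\,dt\le2K^2H\max_sM(s)^{2\beta_K}.$$
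By Cauchy–Schwarz, $M^2\lesssim1+T\int_0^TS^2dt$. Apply Lemma 3, use $\beta_K<1$, and enlarge $C$. ∎

### A.4 Proof of Lemma 4 (Takeover)

Write $\nu=1-\pi(N)$, $g=d^3/256$ and $o=\sum_{b\notin N}e^{\theta(b)}\big/\sum_{a\in N}e^{\theta(a)}$. For $a\in N$ we have $U(a)\ge\nu d-g$, so
$$[U(a)]_+-S=\sum_b\pi(b)\big([U(a)]_+-[U(b)]_+\big)\ge-g+\nu\min\{[U(a)]_+,d\}\ge\nu^2d-2g.$$
If $o\ge d/3$, then $\nu\ge d/7$ and this is at least $d^3/128$.

**Staying.** If $o\le d/2$, every $b\notin N$ has $U(b)\le\nu-(1-\nu)d\le0$, so its logit does not increase. Thus $o$ is non-increasing while it lies in $[d/3,d/2]$. Once $o\le d/3$, this persists, and then $\nu\le d$.

**Arriving.** Shift the logits so that $Z=\sum_be^{\theta(b)}$ equals $1$ at $t_0$, and set $\tau=\int_{t_0}^tdu/Z_u$. Every $e^{-\theta(b)}$ starts at $1$ or more and has $\tau$-derivative at most $2S\le1$. So no logit falls by more than $\log(1+\tau)$. Their sum is conserved, which gives $Z\le(1+\tau)^{K-1}$ and $t-t_0\le(1+\tau)^K$.

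For the likeliest $a\in N$, the quantity $e^{-\theta(a)}$ starts at most at $2K/\pi_{t_0}(N)$. While $o\ge d/3$, its $\tau$-derivative is at most $-d^3/256$. Hence $o$ reaches $d/3$ by $\tau=512K/(d^3\pi_{t_0}(N))$. ∎

### A.5 Proof of Theorem 3 (Upper bound)

We show by induction on $j$ that, for all $\varepsilon\le\frac12$, states with $j$ layers to go have error at most $\varepsilon$ from time $\varepsilon^{-\Lambda^j}$ on. The case $j=0$ is trivial.

Fix a state and put $d_i=(\varepsilon/4)^{8^i}$. At most $K-1$ of the gaps $V^*-Q^*(a)$ are nonzero. So some interval $(d_{i+1},d_i]$ with $0\le i<K$ contains no gap. Let $N$ be the set of actions with gap at most $d_{i+1}$.

From time $t_0=d_K^{-\Lambda^{j-1}}$ on, induction gives $0\le Q^*-Q_t\le d_K$. Values in $N$ then lie in $[V^*-2d_{i+1},V^*]$, and the others lie below $V^*-d_i$. Since $d_i\le\frac18$, Lemma 4 applies with $d=d_i/2$.

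Lemma 2 gives $\pi_{t_0}(N)\gtrsim t_0^{-2\beta_K}$, and $t_0\ge1/d_K$. So from time $t_0^{C}$ on, the error is at most $2d_{i+1}+d\le\varepsilon$. As $d_K\ge\varepsilon^{3\cdot8^K}$, the choice $\Lambda=3\cdot8^KC$ closes the induction. ∎

### A.6 Proof of Theorem 2 (Lower bound)

We build the MDP backward from its last layer, allowing real rewards for now. At the end we add a constant to the rewards of each layer and divide by a number $B\ge1$. EG ignores the shifts and is homogeneous in the rewards. We may therefore analyze the unscaled MDP with step size $\alpha/B$, and we measure time accordingly. Throughout, $T$ exceeds a constant depending only on $K$ and $\lambda$.

#### Signals and clocks

A *signal* is a function $z_t=b+\gamma(V_t(s)-V_t(s'))$, where $b$ is a constant and $s,s'$ lie in the layer built most recently.

Take signals $z^i$ with states $s_i,s_i'$, weights $\omega_i\ge0$ summing to one, and coefficients $c_{ai}\in[0,\omega_i]$. Add a state whose action $a$ moves to $s_i$ with probability $c_{ai}$ and to $s_i'$ with probability $\omega_i-c_{ai}$. For any constants $b_a$, suitable rewards make its action values equal to
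$$q_t(a)=b_a+\sum_ic_{ai}z^i_t$$
plus the common term $\gamma\sum_i\omega_iV_t(s_i')$. The update ignores the common term.

Call $v_t=\langle\pi_t,q_t\rangle$ the *net value*. If two states are built from the same signals and weights, then $\gamma(v-v')$ plus any constant is a signal of the new layer. Taking $q'\equiv0$ shows the same for $\gamma v$ plus any constant.

A *$T$-clock of height $A\in[\frac1{10},1]$* is a signal with the following properties, for a constant $C_0\ge2$ fixed in Lemma 5.

- **(C1)** $-C_0\sqrt{T/t}\le z_t\le1$ for all $t>0$.
- **(C2)** $z_t\le0$ for $t\le T$, and $z_t\ge A$ for $t\ge C_0T$.
- **(C3)** If $z_t>0$, then $z_u\ge\min(z_t,A)$ for all $u\ge t+\sqrt{\log T}$.

Property (C1) implies $\int_0^{C_0T}|z|\,dt\lesssim T$.

**Lemma 5 (Seed).** A $T$-clock of height $\gamma/2$ can be built in the last layer with rewards of size $O(T)$.

*Proof.* Compare a state with rewards $(1,1-G,\dots,1-G)$ to one with zero rewards. This gives $z_t=\gamma\big(1-G(1-\pi_t(1))\big)$. By (2), $z$ is non-decreasing and $1-\pi_t(1)\asymp(1+Gt)^{-1/2}$. Take $G=CT$ with $C$ large, and then take $C_0$ large. ∎

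#### Exact ties

**Lemma 6 (Switch).** From a $T$-clock $z$, one layer yields a signal $y$ with $y_t=0$ for $t\le T$, with $|y_t|\le C_0$ always, and with $y_t\ge\frac1{160}$ for $t\ge CT$.

*Proof.* Let $y=\gamma(v-v')$ for the two states
$$q=(0,\dots,0,z,\tfrac12z),\qquad q'=(0,\dots,0,\tfrac34z,\tfrac34z).$$

**Before firing.** Suppose the states have the same logits, with $\theta(K-1)=\theta(K)\le\theta(1)$, and suppose $z\le0$. Both net values equal $\frac32\pi(K)z\ge z/2$. So the last two actions are gated out in both states, and the two updates coincide. By (2), the supposition is preserved.

Hence $y=0$ and $\pi(K-1)\le1/K$ until $z$ first becomes positive. Both net values always lie between $0$ and $z$, so (C1) gives $|y|\le C_0$.

**Reaching probability $\frac14$.** Consider the first state, and let $t_1$ be the first time that $\pi(K-1)\ge\frac14$. We claim that $\theta(K-1)\ge\theta(K)$ until then. Given this at one iterate, $v=\chi z$ with $0\le\chi<\frac38$.

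- If $z\le0$, both actions are gated out. The step reduces their logit difference by at most $\pi(K-1)-\pi(K)$, which is at most that difference.
- If $z>0$, then $U(K-1)-S\ge\max\{0,[U(K)]_+-S\}$, and the difference does not decrease.

This proves the claim. Put $r=e^{\theta(1)-\theta(K-1)}$. Before $t_1$ we have $r\pi(K-1)\asymp1$ and $S\lesssim\pi(K-1)|z|$, so $|\dot r|\lesssim|z|$. Thus $r\lesssim T$ up to time $C_0T$. After that time, $\dot\theta(1)\le0$ and $\dot\theta(K-1)\ge\frac12\pi(K-1)\cdot\frac58z$, so $\dot r\le-c$. Therefore $t_1\lesssim T$.

**Finishing.** The clock was positive at some time before $t_1$. By (C3), it is positive from $t_2=t_1+\sqrt{\log T}$ on. Logits move at bounded speed after time $T$, so $\pi_{t_2}(K-1)\ge T^{-o(1)}$.

From $t_2$ on, the state runs EG on the fixed vector $(0,\dots,0,1,\frac12)$ with step sizes multiplied by $z_t$. Lemma 4 and (C2) give $\pi(K-1)\ge\frac78$ for $t\ge CT$. Then $v-v'\ge\frac78z-\frac34z\ge\frac1{80}$, and $\gamma\ge\frac12$. ∎

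#### The trap

Set
$$L=\log T,\qquad\delta=L^{-1/(20K)},\qquad T_m=TL^{K-2-m}\quad(0\le m\le K-2).$$
Thus $T=T_{K-2}<\dots<T_0$. Suppose one layer provides a $T_0$-clock $z$ of height $A$, together with switches $y^m$ made from $T_m$-clocks for $1\le m\le K-2$. For $\mu\in[0,\delta]$ and $\kappa=1/(1000KC_0)$, build the state
$$q(a)=\mu\sum_{m=a}^{K-2}\kappa^{K-1-m}y^m\quad(a<K),\qquad q(K)=(1-\delta)z-2\delta.\tag{4}$$
The weights are $1-\delta$ for $z$ and $\delta/(K-2)$ for each switch. Note that $|q(a)|\le\delta$ for $a<K$.

**Lemma 7 (Trap).** If $\mu=\delta$, then $v_t<2\delta$ for all $t\le T^{\beta_K-o(1)}$.

*Proof.* For some $\Delta\asymp\delta$, Lemma 6 and the clock properties give these facts.

- For $1\le m\le K-1$, the first $m$ actions have equal values, and hence equal logits, on $[0,T_{m-1}]$.
- On $[0,T_0]$, action $K$ trails all others by at least $\Delta$.
- For $1\le m\le K-2$ and $t\ge CT_m$, the first $m$ actions lead actions $m+1,\dots,K-1$ by at least $\Delta$. Indeed, the term $y^m$ dominates the terms of smaller index, and those of larger index are positive.
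- The range of $q$ is at most $L^K$ on $[T,T_0]$, and at most $C$ afterward.

Define
$$\Phi_m=\sum_{b>m}e^{\theta(b)-\bar\theta_m},\qquad\phi_m=L^{K(K-m)}/\sqrt T.$$
The actions after $m$ have total probability at most $2\Phi_m$. We prove by downward induction on $m=K-1,\dots,1$ that
$$\Phi_m\le\phi_m\quad\text{and}\quad U(b)<0\ \text{ for all }b>m,\qquad\text{on }[T_{m-1},T_0].\tag{5}$$

**Persistence.** It suffices to show $\Phi_m\le\phi_m$ at time $T_{m-1}$. While $\Phi_m\le2\phi_m$, each $b>m$ has $U(b)\le-\Delta/2+4\phi_mL^K<0$. Those logits do not increase, so $\bar\theta_m$ does not decrease and $\Phi_m$ does not increase.

**First stage.** For $m=K-1$, equation (2) on $[0,T]$ gives $\Phi_{K-1}\lesssim(\delta T)^{-1/2}$, which is below $\phi_{K-1}$.

**Later stages.** Let $m\le K-2$ and work on $[T_m,T_{m-1}]$. Put $D=\theta(1)-\theta(m+1)$, which starts at zero. Write
$$g=q(1)-q(m+1),\quad u=[U(1)]_+,\quad u'=[U(m+1)]_+,\quad\nu=\sum_{b>m+1}\pi(b).$$
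By induction, $S=m\pi(1)u+\pi(m+1)u'$. Substituting in (1) gives
$$\dot D\ge(m+1)\pi(1)\pi(m+1)(u-u')-\nu u'.\tag{6}$$
Expanding the advantages gives $U(1)\ge\pi(m+1)g$ and $u'\le m\pi(1)[-g]_++\nu L^K$.

Let $E=\min(1,e^D)$. Then $\pi(1)\asymp E$ and $\pi(m+1)\asymp\min(1,e^{-D})$. If $D<0$, then $\theta(m+1)-\bar\theta_{m+1}\ge-D/2$. So for either sign of $D$,
$$\nu^2\le4\phi_{m+1}^2E.$$
Whatever the sign of $g$, (6) now gives $\dot D\ge-CE$. Hence $\frac d{dt}e^{-D}\le C$, and $e^{-D}\lesssim T_m$ at time $CT_m$.

After that time $g\ge\Delta$, so $u-u'=\min\{g,U(1)\}\ge\pi(m+1)\Delta$. Therefore
$$\dot D\ge E\big(c\Delta\min(1,e^{-2D})-4\phi_{m+1}^2L^K\big).$$
Since $\phi_m=L^K\phi_{m+1}$, we get $\dot D\gtrsim\delta\min(e^D,e^{-2D})$ whenever $e^{-D}\ge\phi_m/4$. So $e^{-D}$ falls to $\phi_m/2$ within time $O((T_m+\phi_m^{-2})/\delta)=o(T_{m-1})$, and it does not rise above that level again in this stage. At time $T_{m-1}$ we have $\Phi_m\le e^{-D}+\Phi_{m+1}\le\phi_m$. This proves (5).

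**Waiting.** At time $T_0$, all $m$ satisfy $e^{-D_m}\le\Phi_m\le\phi_1$. By Lemma 1,
$$X:=e^{\theta_{T_0}(1)-\theta_{T_0}(K)}\ge\phi_1^{-2\beta_K}=T^{\beta_K-o(1)}.$$
After $T_0$, actions $2,\dots,K-1$ have negative advantage as long as $\Phi_1\le3\phi_1$. Their logits then do not increase. Also $\dot\theta(K)\le C\pi(K)$, and conservation gives $\dot\theta(1)\ge-C\pi(K)$.

So each $e^{\theta(b)-\theta(1)}$ grows by a factor of at most $e^J$, where $J=2C\int_{T_0}^t\pi(K)$. Until $J=\log2$, we have $\Phi_1\le2\phi_1$ and $\pi(K)\le4/X$. This lasts for time at least $cX$, during which $v\le\delta+4/X<2\delta$. Before $T_0$ we have $v\le\delta$. ∎

#### Setting the next clock

**Lemma 8 (Tuning).** For every $T'\in[T^\lambda,T^\lambda L^K]$, some $\mu\in[0,\delta]$ makes $z'=\gamma(v-2\delta)$ satisfy (C1)–(C3) with time $T'$ and height $\gamma(A-7\delta)$.

*Proof.* The quantity $F(\mu)=\max_{t\le T'}v_t$ is a maximum over finitely many iterates, so it is continuous in $\mu$. Since $\lambda<\beta_K$, Lemma 7 gives $F(\delta)<2\delta$.

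For $\mu=0$, equation (2) applies at all times. We have $r\lesssim T_0$ at time $C_0T_0$, and $q(K)\ge\frac1{20}$ from then on. So $r\le1$ at some time in $[C_0T_0,CT_0]$, and at that time $v\ge1/(40K)$. Thus $F(0)>2\delta$.

Choose $\mu$ with $F(\mu)=2\delta$. Then $z'\le0$ on $[0,T']$, and $v_{t_*}=2\delta$ for some $t_*\le T'$. At that time $\pi(K)\ge\delta$ and $q(K)\ge2\delta$. In particular, $z_{t_*}>0$ and $t_*>T_0$.

By (C3), action $K$ leads by at least $\delta$ from time $t_*+\sqrt{\log T_0}$ on, and the range of $q$ is then at most $1$. Logits move at bounded speed after $T_0$, so $\pi(K)\ge T^{-o(1)}$ at that time. By Lemma 4, $\pi(K)\ge1-\delta$ from time $t_*+T^{o(1)}$ on.

Whenever $\pi(K)\ge1-\delta$ and $t\ge C_0T_0$, we have $v\ge A-5\delta>2\delta$. If $t_*\le T'/2$, this would contradict $F(\mu)=2\delta$.

So $t_*>T'/2\ge C_0T_0$, and Lemma 4 applies from $t_*$ itself. Its delay is $(C/\delta^2)^{3K}\lesssim L^{0.3}$. Hence $z'\ge\gamma(A-7\delta)$ from time $T'+\sqrt{\log T'}$ on, which proves (C2) and (C3).

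Finally, $z'\le1$ always, $z'>0$ after $2T'$, and for $t\le2T'$,
$$z'_t\ge-4\delta-C_0\sqrt{T_0/t}\ge-C_0\sqrt{T'/t}.$$
This proves (C1). ∎

#### Assembly

Let $n=\lfloor(H-1)/2\rfloor$, $T^{(0)}=(10\varepsilon)^{-1/2}$ and $T^{(j+1)}=(T^{(j)})^\lambda$. Generation $j$ consists of clocks at the $K-1$ times $T_m$ associated with $T=T^{(j)}$. Let $\delta_j$ be the corresponding $\delta$.

Lemma 5 gives generation $0$. Each later generation takes two layers. The first holds the $K-2$ switches and a pair of states that passes on the $T_0$-clock, multiplied by $\gamma$. The second holds $K-1$ copies of (4), tuned by Lemma 8, and one state with $q\equiv0$. If $H$ is even, append a final layer with zero rewards.

The heights satisfy $A_0=\gamma/2$ and $A_{j+1}\ge\gamma^2A_j-7\delta_j$. The $\delta_j$ decay geometrically, and their sum tends to zero with $\varepsilon$. Since $\gamma^H\ge\frac14$, every height used is at least $\frac18-7\sum_j\delta_j\ge\frac1{10}$.

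The seed rewards have size $(T^{(0)})^{1+o(1)}$. The reward ranges of all other layers sum to $O(\sum_j\delta_j)$. So $B=(T^{(0)})^2$ is a valid normalization.

Take a clock $z=b+\gamma(V(s)-V(s'))$ of generation $n$, and start the MDP at $s$. By Theorem 3, $z_t$ tends to $z_\infty=b+\gamma(V^*(s)-V^*(s'))$, and $z_\infty\ge\frac1{10}$. For $t\le T^{(n)}$,
$$\gamma\big(V^*(s)-V_t(s)\big)=z_\infty-z_t+\gamma\big(V^*(s')-V_t(s')\big)\ge\tfrac1{10}.$$
Normalization turns this into error at least $1/(10B)=\varepsilon$, and it only lengthens time. Finally, $T^{(n)}\ge\varepsilon^{-\lambda^n/3}$ for $\varepsilon\le10^{-3}$. ∎

### A.7 Proof of Theorem 4 (Positive temperature)

Let $\zeta=10^{-3}$. We use the signals of A.6, with reward ranges that sum to at most $2$ over the layers. At the end we multiply rewards by $\xi=\zeta\min(1,\eta)/2$. In the unscaled units the step size is $\alpha\xi$, and the gates satisfy
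$$\tfrac12\pi(a)^\zeta\le w(a)\le1,\qquad w(a)\ge\tfrac12\ \text{ if }U(a)\ge0.$$
Each layer uses one signal, so the comparison states $s'$ have constant values.

For a state with $q=(0,0,z)$, put $P=\pi(3)$ and $r=e^{\theta(1)-\theta(3)}$. Then (1) gives
$$\frac d{dt}\log r=-\tfrac32P(1-P)\,\bar w\,z,\qquad c\min(r,1/r)^\zeta\le\bar w\le1,\tag{7}$$
where $\bar w=(1-P)w(3)+Pw(1)$.

An *alarm at $T$ of height $A\ge\frac1{10}$* is a signal with $A-1\le z\le1$ that satisfies
$$z\le0\ \text{ on }[0,T),\qquad z\ge0\ \text{ on }[T+\sqrt{\log T},\infty),\qquad z\ge A\ \text{ on }[T^{1.1},\infty).$$

**Seed.** Fix a large constant $n$ and take $H_0\ge100n$, so that $\gamma^n\ge0.99$. Put $f^0=1$ and $f^k=\gamma P^kf^{k-1}$, where $P^k$ belongs to the state $(0,0,f^{k-1})$. These signals are non-decreasing. By (7), $1-P^k_t\gtrsim1/(1+t)$, so $f^n_t\le\frac14$ for $t\le cn$.

Put $t_k=kn^{2\zeta}$. If $f^{k-1}\ge\frac34$ from time $t_{k-1}$ on, then (7) gives $1-P^k_t\lesssim(t-t_{k-1})^{-1/(1+\zeta)}$. Moreover, $\sum_{i\le n}(in^{2\zeta})^{-1/(1+\zeta)}\to0$ as $n\to\infty$. By induction, $f^k\ge\frac34$ from time $t_k$ on.

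Thus $f^n-\frac14$ is an alarm of height $\frac12$ at the first time it is positive. That time is at least $cn$.

We now turn an alarm at a large time $T$ into an alarm at some $T'\ge T^{1.2}$, using two layers. Put $\delta=(\log T)^{-1/10}$.

**Filtering.** The state $(0,0,z)$ gives the signal $y=\gamma Pz$. By (7), $\dot r\lesssim1$ always. On $[0,T)$ we have $r\ge1$ and $\frac d{dt}r^\zeta\gtrsim P|z|$, so $\int_0^T|y|\,dt\lesssim T^\zeta$. Integrating (7) from time $T^{1.1}$ gives $y\ge\gamma(A-\delta)$ from time $T^{1.2}$ on.

The second state has $q=(\delta y,\,0,\,y-2\delta)$. Write $x_a=e^{-\theta(a)}$ for its logits. Since $\sum_ae^{\theta(a)}\ge3$, we have $|\dot x_a|\lesssim|w(a)U(a)-S|\lesssim1$. As $x_1x_2x_3=1$, all probabilities are at least $c(1+t)^{-3}$. So all gates are at least $T^{-4\zeta}$ up to time $T^{1.2}$.

**Suppressing action 3.** On $[0,T)$, action 3 trails by at least $\delta$. Hence $\dot\theta(3)\le-T^{-4\zeta}\pi(3)|U(3)|$, with $\pi(3)\le\frac13$ and $|U(3)|\gtrsim\delta$. Advantages average to zero, so $|U(1)|$, $|U(2)|$ and $S$ are all $O(|y|+\pi(3)|U(3)|)$. For $a=1,2$, this gives
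$$\dot x_a\lesssim|y|+T^{4\zeta}|\dot\theta(3)|.$$
The logit $\theta(3)$ decreases by $O(\log T)$ in total, so $x_1,x_2\le T^{5\zeta}$. It follows that $\pi(3)\gtrsim T^{-5\zeta}x_3^{-2}$ and $\frac d{dt}x_3^2\gtrsim\delta T^{-9\zeta}$.

Put $R=x_3^{3/2}$, $D=\theta(1)-\theta(2)$ and $F=e^{|D|/2}$. At time $T$ we have $R\ge T^{0.74}$ and $F^2\le T^{10\zeta}x_3\lesssim T^{1.01}$. Logits move at bounded speed. So $R\ge2T^{0.7}$ and $F\le T^{0.6}$ throughout $[T,T+\sqrt{\log T}]$.

**Waiting.** Work from the end of that interval until time $T^{1.2}$, for as long as $R\ge T^{0.7}$. Here $y\ge0$, $\pi(3)\le2/(RF)$ and $\pi(1)\pi(2)\asymp F^{-2}$. Equation (1) gives
$$\dot D=2\pi(1)\pi(2)\big(w(1)U(1)-w(2)U(2)\big)+O(\pi(3)).$$
Also $U(1)=\pi(2)\delta y+O(\pi(3))$ and $U(2)=-\pi(1)\delta y+O(\pi(3))$. Therefore
$$\frac{c\,\delta T^{-4\zeta}y}{F^2}-\frac C{RF}\le\dot D\le\frac C{F^2}+\frac C{RF}.$$
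So $\dot F\lesssim1/F+1/R$, which keeps $F\lesssim T^{0.6}$.

Multiply the lower bound by $F$ and integrate. Since $|\int F\dot D\,dt|\le4\sup F$, we obtain $\int y/F\,dt\le T^{0.61}$. Finally, $\dot\theta(3)\le\pi(3)y$ gives $\dot R\ge-Cy/F$. So $R$ stays above $T^{0.7}$, and $v\le2\delta$ on all of $[0,T^{1.2}]$.

**Firing.** After time $T^{1.2}$, action 3 leads by at least $\frac1{20}$, and $U(1),U(2)\le\delta-\pi(3)/20$. While $\pi(3)\le\frac12$, we have $w(3)U(3)-S\ge c$. In the time scale $\tau$ of A.4, $x_3$ then falls at a constant rate and each $x_a$ grows at a bounded rate. As in A.4, $\pi(3)$ reaches $\frac12$ in finite time.

So $z'=\gamma(v-21\delta)$ first becomes positive at a finite time $T'\ge T^{1.2}$, and then $\pi(3)>20\delta$. From that time on, actions 1 and 2 have negative advantage and non-increasing logits, while $\dot\theta(3)\gtrsim\pi(3)(1-\pi(3))^2$. Within a further time $C\delta^{-3}\le\sqrt{\log T'}$, we have $\pi(3)\ge1-\delta$ permanently, and hence $v\ge\gamma A-4\delta$. Also $A-1-23\delta\le z'\le1$ at all times. Thus $z'$ is an alarm at $T'$ of height $\gamma^2A-25\delta$.

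**Assembly.** Repeat this $\lfloor(H-n)/2\rfloor\ge0.49H$ times, and append a zero-reward layer if needed. For large $n$, the sum of the $\delta$'s is small. So the heights stay above $\frac1{10}$ and the reward ranges sum to at most $2$.

The last alarm is at a time exceeding $\exp(1.2^{0.49H})\ge\exp(1.05^H)$. Start the MDP at its state $s$. The comparison state has constant value, so until the alarm, $V_t(s)$ lies at least $\frac1{10}$ below a value that it later attains. After scaling, the error is at least $\xi/10$. ∎
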